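\documentclass[10pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}
\theoremheaderfont{\scshape}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\def\bb#1{\mathbb{#1}}
\def\cal#1{\mathcal{#1}}
\def\g#1{\mathbf{#1}}
\def\eps{\varepsilon}
\def\N#1{\|#1\|}
\def\Var{\mathrm{Var}}
\def\fin{\hfill{\rule{2mm}{2mm}\vskip3mm \par}}

\title{Power-law fluctuations and sharp concentration\\ for directed polymers in strong disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the directed polymer on $\bb Z^d$, $d\geq 1$, in an i.i.d. environment with $\bb E e^{2\beta|\eta|}<\infty$, at any finite inverse temperature $\beta$ where the quenched free energy $p(\beta)$ differs from the annealed one. We prove that the standard deviation $\sigma_n$ of $\ln Z_n$ grows at least like a positive power of $n$, and that $\ln Z_n-np(\beta)$ has exponential tails on the scale $\sigma_n$. One of the tools is a convexity inequality for non-gaussian disorder, which also bounds the lower tail for disordered pinning models in terms of the true variance.
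\end{abstract}

\section{Introduction}

Let $(\eta_i)_{i\in I}$ be a countable family of i.i.d. non-constant real random variables, with law $\bb P$ and expectation $\bb E$, and let $\eta$ denote any one of them. We fix $\beta\in(0,\infty)$ and assume throughout that
\begin{equation}\label{moment}
\bb E e^{2\beta|\eta|}<\infty .
\end{equation}
By a partition function we mean a random variable
\begin{equation}\label{partition}
Y=\sum_J c_J\exp\Big(\beta\sum_{i\in J}\eta_i\Big),
\end{equation}
where $J$ runs over a nonempty finite collection of finite subsets of $I$ and the $c_J$ are positive constants. Let $S$ be the simple random walk on $\bb Z^d$ started at $0$, with expectation $\g E$. The disordered pinning model corresponds to $I=\bb N$ and, for $n$ even, to
$$Y=\g E\exp\Big(\sum_{k=1}^n(\beta\eta_k+h)\g 1_{\{S_k=0\}}\Big)\g 1_{\{S_n=0\}}.$$
The directed polymer in a random environment corresponds to $I=\bb N\times\bb Z^d$ and to
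$$Z_n=\g E e^{\beta H_n(S)}\quad\textrm{or}\quad Y_n=\g E f_n(S_n)e^{\beta H_n(S)},\qquad H_n(S)=\sum_{k=1}^n\eta(k,S_k),$$
where $f_n\geq 0$ is a weight on the endpoint.

For both models, Liu and Watbled \cite{LW} and Watbled \cite{W} obtained from $\bb E e^{\beta|\eta|}<\infty$ the bound
\begin{equation}\label{old}
\bb P\Big(\pm\frac1n(\ln Y-\bb E\ln Y)>x\Big)\leq \exp\Big(-\frac{nx^2}{4K}\Big),\qquad 0<x\leq 2K,
\end{equation}
with an explicit constant $K$. This locates $\ln Y$ within a window of order $\sqrt n$, whatever the real size of its fluctuations. We want to replace $\sqrt n$ by that real size, and to learn how large it is.

For gaussian disorder, Paouris and Valettas \cite{PV} showed that the lower tail of a convex function such as $\ln Y$ is governed by its variance, and Chen \cite{Chen} showed that $q\mapsto q^{-1}\ln\bb E Y^q$ is convex. Our first result is a substitute for these facts which holds for every law satisfying (\ref{moment}), including discrete ones.

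\begin{thm}\label{convex}
Assume (\ref{moment}). There is a constant $A\geq1$, depending only on the law of $\beta\eta$, such that for every partition function $Y$, the function $\psi(q)=\ln\bb E e^{q(\ln Y-\bb E\ln Y)}$ satisfies
\begin{equation}\label{quasi}
\psi(q)\leq A\,\frac{q^2}{s^2}\,\psi(s)\quad\textrm{ for all } s\in(0,1] \textrm{ and } q\in[-1/A,\,s/A].
\end{equation}
Consequently, with $v=\Var(\ln Y)$,
\begin{equation}\label{lowertail}
\bb P(\ln Y-\bb E\ln Y<-x)\leq\left\{\begin{aligned}
&\exp\Big(-\frac{x^2}{2Av}\Big)&&\textrm{ if } x\in(0,v],\\
&\exp\Big(-\frac{x}{2A}\Big)&&\textrm{ if } x\in(v,\infty).
\end{aligned}\right.
\end{equation}
\end{thm}

We now turn to the directed polymer. By superadditivity the free energy
$$p(\beta)=\lim_{n\to\infty}\frac1n\bb E\ln Z_n=\sup_n\frac1n\bb E\ln Z_n$$
exists, and it is at most $\lambda(\beta)=\ln\bb E e^{\beta\eta}$ (see \cite{CSY}). When all exponential moments are finite the phase diagram is known. The inequality is strict for all $\beta>0$ if $d=1$ \cite{CV} or $d=2$ \cite{Lacoin}. If $d\geq3$ it is strict exactly for $\beta$ above a threshold $\beta_c\in(0,\infty]$, and for $\beta\leq\beta_c$ the sequence $\ln Z_n-np(\beta)$ converges almost surely \cite{JL1,JL2}. The case of interest is therefore $p(\beta)<\lambda(\beta)$, which we call strong disorder. We set
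$$\sigma_n=\sqrt{\Var(\ln Z_n)}.$$

In dimension one $\sigma_n$ is expected to be of order $n^{1/3}$, as Sepp\"al\"ainen \cite{Sep} proved for an exactly solvable model. For general planar environments, lower bounds of order $\sqrt{\ln n}$ were given by Piza \cite{Piza} and by Bates and Chatterjee \cite{BC}, and \cite{Piza} also has a power lower bound under a curvature assumption. For $d\geq2$ we know of no published power lower bound for this model, and in high dimension its validity has been debated by physicists. We show that it holds in every dimension and in the whole strong disorder phase.

\begin{thm}\label{growth}
Let $d\geq1$. Assume (\ref{moment}) and $p(\beta)<\lambda(\beta)$. There are constants $\chi,c,C>0$, depending on $d$ and on the law of $\beta\eta$, such that for all $n\geq m\geq1$,
\begin{equation}
c\Big(\frac nm\Big)^{\chi}\leq\frac{\sigma_n}{\sigma_m}\leq C\Big(\frac nm\Big)^{1/2}.
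\end{equation}
In particular $\Var(\ln Z_n)\geq c^2\sigma_1^2\,n^{2\chi}$.
\end{thm}

The value of $\chi$ given by the proof is very small, and we do not prove that $\ln\sigma_n/\ln n$ converges.

Concerning upper bounds, Alexander and Zygouras \cite{AZ} lowered the scale in (\ref{old}) to $\sqrt{n/\ln n}$ for a class of continuous laws, and bounded $np(\beta)-\bb E\ln Z_n$ by this scale times $\ln\ln n$. Stretched exponential concentration on the scale of the standard deviation was obtained by Basu, Sidoravicius and Sly \cite{BSS} for rotationally invariant first passage percolation in the plane. The next theorem needs neither rotational invariance nor any hypothesis on the curvature of the endpoint rate function. Here and below $|x|$ is the sup norm.

\begin{thm}\label{sharp}
Under the assumptions of Theorem \ref{growth}, there are constants $c,C,m_0>0$ such that the following holds for all $n\geq1$ and all $f_n:\bb Z^d\to[0,1]$ equal to $1$ on $\{|x|\leq1\}$. We have
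\begin{equation}\label{bias}
0\leq np(\beta)-\bb E\ln Y_n\leq C\sigma_n,
\end{equation}
\begin{equation}\label{tight}
\bb P\big(|\ln Y_n-np(\beta)|>x\sigma_n\big)\leq Ce^{-cx}\quad\textrm{ for all }x>0,
\end{equation}
and, whenever $m_0\leq m\leq n$,
\begin{equation}\label{twosided}
e^{-Cn/m}\leq\bb P\Big(\frac1n\ln Y_n-p(\beta)>\frac{\sigma_m}{m}\Big)\leq e^{-cn/m}.
\end{equation}
\end{thm}

Thus $(\ln Z_n-np(\beta))/\sigma_n$ is tight. Its limit laws are nondegenerate, because their mean is nonpositive and, by (\ref{twosided}) with $m=n$, they charge $[1,\infty)$. Inequality (\ref{twosided}) also gives the true order of the rate in the upper half of (\ref{old}): for $x=\sigma_m/m$ it is $1/m$, which lies between constant multiples of $x^2$ and $x^{1/(1-\chi)}$.

Section 2 contains the proof of Theorem \ref{convex}. In Section 3 we use fractional moments to define a scale $\tau_n$, which will turn out to be comparable with $\sigma_n$, and we show that it diverges. In Section 4 we bound the cost of joining prescribed points in terms of $\tau_n$ and of the same cost at a smaller scale. Section 5 is the main step. We insert a favourable slab of environment along the polymer. If $\tau_n$ grew slowly, the time of insertion could almost be read off from the new environment, and this would produce too many nearly disjoint events. In Section 6 the last two steps are iterated. The principle that power growth removes logarithmic losses, and should be propagated along selected scales, is also present in \cite{BSS}.

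\section{A convexity inequality: proof of Theorem \ref{convex}}

In the gaussian case, exponential moments are given by an optimal predictable shift of the variables \cite{BD}. We show that for partition functions this remains true up to constants. Let $\xi_1,\dots,\xi_m$ be the variables $\beta\eta_i$ which occur in $Y$, and write $\ln Y=X(\xi_1,\dots,\xi_m)$. The function $X$ is convex. For $0<|q|\leq1$ set
$$V_k^q(x_1,\dots,x_k)=\frac1q\ln\bb E\exp\big(qX(x_1,\dots,x_k,\xi_{k+1},\dots,\xi_m)\big).$$
Then $V_m^q=X$ and $V_0^q=\bb E\ln Y+\psi(q)/q$.

\begin{lem}\label{onestep}
Fix $x_1,\dots,x_{k-1}$, let $V$ be $V_k^q$ as a function of its last variable, and put $a=V'(0)$. Then $0\leq V'\leq1$, and with constants $c,C>0$ depending only on the law of $\xi_k$,
\begin{equation}\label{os1}
ca^2\leq\frac1q\big(V_{k-1}^q-\bb E V(\xi_k)\big)\leq Ca^2,
\end{equation}
\begin{equation}\label{os2}
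ca\leq\frac1v\big(\bb E V(\xi_k+v)-\bb E V(\xi_k)\big)\leq Ca\quad\textrm{ for }0<|v|\leq1.
\end{equation}
\end{lem}

\textbf{Proof.} As a function of its $k$-th variable $x$, the partition function is $\alpha_0+\alpha_1e^x$ with $\alpha_0,\alpha_1\geq0$. Put $\pi=\alpha_1e^x/(\alpha_0+\alpha_1e^x)$, and let $\langle\cdot\rangle_x$ be the average over $\xi_{k+1},\dots,\xi_m$ with density proportional to $e^{qX}$. Then
$$V'=\langle\pi\rangle_x,\qquad V''=\langle\pi(1-\pi)\rangle_x+q\big(\langle\pi^2\rangle_x-\langle\pi\rangle_x^2\big).$$
Hence $|V''|\leq V'\leq1$ and $ae^{-|x|}\leq V'(x)\leq ae^{|x|}$, which gives (\ref{os2}).

The middle term of (\ref{os1}) equals $q^{-2}\ln\bb E e^{q(V(\xi_k)-\bb EV(\xi_k))}$. Choose $u_1<u_2$ such that $\{\xi_k\leq u_1\}$ and $\{\xi_k\geq u_2\}$ have positive probability. Since $V(u_2)-V(u_1)\geq ca$, we have $|V(\xi_k)-\bb EV(\xi_k)|\geq ca/2$ on one of these events. The lower bound follows from $e^y\geq1+y+\min(y^2,1)/3$.

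For the upper bound, $e^{V(x)-V(0)}$ is the power mean of order $q$ of $1-\pi+\pi e^x$ under $\langle\cdot\rangle_0$, with $\pi$ evaluated at $0$. It is at most the arithmetic mean $1-a+ae^x$. It is at least the harmonic mean, which by convexity of the inverse is at least $(1-a+ae^{-x})^{-1}$. So $U=V(\xi_k)-V(0)$ satisfies $e^{|U|}\leq1+ae^{|\xi_k|}$, and
$$e^{qU}-1-qU\leq q^2(e^{|U|}-1-|U|)\leq q^2(e^{|U|}-1)^2\leq q^2a^2e^{2|\xi_k|}.$$
By (\ref{moment}) this gives $\ln\bb E e^{qU}\leq q\bb EU+Cq^2a^2$.\fin

\textbf{Proof of Theorem \ref{convex}.} Let $v=(v_k)$ be bounded, nonnegative and predictable, meaning that $v_k$ is a function of $\xi_1,\dots,\xi_{k-1}$. We claim that for a constant $A_1\geq1$ and all $s\in(0,1]$,
\begin{equation}\label{verif}
\bb EX(\xi+v)\leq V_0^s+\frac{A_1}{s}\,\bb E\sum_kv_k^2.
\end{equation}
Apply the lemma to $V_k^s$ with $x_j=\xi_j+v_j$ for $j<k$. Conditionally on the past, the shift $v_k$ raises the mean of $V$ by at most $Cav_k\leq csa^2+A_1v_k^2/s$ if $v_k\leq1$, and by at most $v_k\leq A_1v_k^2/s$ otherwise. By (\ref{os1}), the conditional mean of $V(\xi_k+v_k)$ is at most $V_{k-1}^s+A_1v_k^2/s$. Summing over $k$ proves (\ref{verif}).

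Put $A_2=\max(1,(C+1)/c)$ and $A=A_1A_2^2$. Let $q\neq0$ be as in (\ref{quasi}), with sign $\eps$. Define recursively $v_k=A_2|q|a_k\in[0,1]$, where $a_k$ is the number $a$ of the lemma for $V_k^q$ and $x_j=\xi_j+\eps v_j$, $j<k$. Conditionally on the past,
$$\eps\big(\bb EV(\xi_k+\eps v_k)-V_{k-1}^q\big)\geq ca_kv_k-C|q|a_k^2\geq\frac{v_k^2}{A_2^2|q|}.$$
Let $Q=\bb E\sum_kv_k^2$ and $g(u)=\bb EX(\xi+uv)-\bb E\ln Y$. Summing over $k$ we obtain
\begin{equation}\label{control}
\frac{\psi(q)}{|q|}\leq\eps g(\eps)-\frac{Q}{A_2^2|q|}.
\end{equation}
Take $u=s/(A|q|)$, so that $u\geq1$ if $q>0$. Since $g$ is convex and $g(0)=0$, we have $\eps g(\eps)\leq g(u)/u$. By (\ref{verif}) applied to $uv$,
$$\frac{g(u)}u\leq\frac{\psi(s)}{su}+\frac{A_1uQ}{s}=\frac{A|q|\psi(s)}{s^2}+\frac{Q}{A_2^2|q|}.$$
With (\ref{control}) this is (\ref{quasi}). Letting $s\to0$ gives $\psi(-q)\leq Aq^2\Var(\ln Y)/2$ for $0\leq q\leq1/A$, and (\ref{lowertail}) follows from the exponential Markov inequality.\fin

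\section{Fractional moments of the directed polymer}

From now on $p=p(\beta)<\lambda(\beta)$. Let $\bb L$ be the set of points $(k,x)\in\bb Z\times\bb Z^d$ such that $k+x_1+\dots+x_d$ is even. We call $k$ the time of the point, and we extend the environment to all times. A nearest neighbour path $S$ from $a=(k,x)$ to $a'=(k',x')$ is given the weight
$$\prod_{j=k+1}^{k'}\frac1{2d}\,e^{\beta\eta(j,S_j)-p},$$
and $w(a,a')$ is the logarithm of the total weight of these paths. Thus $w(a,a)=0$, and $w(a,a')=-\infty$ if there is no path. For points in chronological order,
\begin{equation}\label{super}
w(a,a'')\geq w(a,a')+w(a',a''),
\end{equation}
and the two terms on the right are independent. We write
$$w_k(x)=w(0,(k,x)),\qquad\mu_k(x)=-\bb Ew_k(x)\in[0,\infty],\qquad X_n=\ln Z_n-np.$$
The function $\mu$ is subadditive on $\bb L$. The law of $w_k(x)$ is unchanged by permutations and sign changes of the coordinates of $x$.

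Let $q\in(0,1]$. By concavity of $y\mapsto y^q$ the sequence $\bb Ee^{qX_n}$ is supermultiplicative, so we may set
$$\Lambda(q)=\lim_{n\to\infty}\frac1n\ln\bb Ee^{qX_n}=\sup_n\frac1n\ln\bb Ee^{qX_n}.$$
With $\Lambda(0)=0$, this function is nonnegative, convex and lower semicontinuous on $[0,1]$. Hence it is continuous and nondecreasing, and $\Lambda(1)=\lambda(\beta)-p>0$. We define
$$\tau_n=\min\{\tau\geq1:\ n\Lambda(1/\tau)\leq1\},$$
so that
\begin{equation}\label{basic}
\bb Ee^{w_k(x)/\tau_n}\leq\bb Ee^{X_k/\tau_n}\leq e^{k/n}.
\end{equation}

\begin{lem}\label{first}
For $n\geq m$ we have
\begin{equation}\label{tauup}
\tau_m\leq\tau_n\leq\min\big(n/m,\,A\sqrt{n/m}\big)\,\tau_m.
\end{equation}
If $\mu=\mu_k(x)<\infty$ and $|q|\leq1/(2A\tau_n)$, then
\begin{equation}\label{E}
\ln\bb Ee^{qw_k(x)}\leq\frac kn-q\mu+\frac{|q|\mu}2,\qquad\Var\,w_k(x)\leq2A\tau_n\Big(\frac kn\tau_n+\mu\Big).
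\end{equation}
Finally, for $u>0$ and with $z$ ranging over the points of time in $[-n,n]$,
\begin{equation}\label{maximal}
\bb P\big(\max_zw(0,z)\geq u\big)\leq e^{1-u/\tau_n},\qquad\bb P\big(\max_zw(z,0)\geq u\big)\leq e^{1-u/\tau_n}.
\end{equation}
\end{lem}

\textbf{Proof.} Convexity gives $\Lambda(q)\leq(q/s)\Lambda(s)$ for $q\leq s$. Theorem \ref{convex}, applied to $Z_n$ with $n\to\infty$, gives $\Lambda(q)\leq A(q/s)^2\Lambda(s)$ for $q\leq s/A$. These two facts imply (\ref{tauup}). For (\ref{E}), apply (\ref{quasi}) to $w_k(x)$ with $s=1/\tau_n$, noting that $\psi(s)\leq k/n+\mu/\tau_n$ by (\ref{basic}).

Let $\pi$ be the first probability in (\ref{maximal}). Restart from an earliest point $z$ with $w(0,z)\geq u$, and repeat. With probability at least $\pi^j$ we find a point $z$ of time at most $jn$ with $w(0,z)\geq ju$. By (\ref{basic}), $\pi^j\leq(3jn)^{d+1}e^{j-ju/\tau_n}$, and we let $j\to\infty$. The second bound is obtained in the same way, backwards in time.\fin

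The proof of the next lemma uses exceptionally favourable stretches of logarithmic length, a device taken from Junk and Lacoin \cite{JL1,JL2}.

\begin{lem}\label{diverge}
We have $\tau_n\to\infty$.
\end{lem}

\textbf{Proof.} Otherwise the largest zero $\kappa$ of $\Lambda$ lies in $(0,1)$. Then $\tau_n\leq1/\kappa$ and $\bb Ee^{\kappa X_n}\leq1$ for all $n$.

For $q=\kappa/(2A)$ the sequence $\sum_x\bb Ee^{qw_n(x)}$ is submultiplicative and at least $\bb Ee^{qX_n}$. Since $\Lambda(q)\geq 0$, it is at least $1$. By (\ref{E}), $\min_x\mu_n(x)=O(\ln n)$, so $\bb EX_n\geq-O(\ln n)$. As $\bb EX_n^+\leq1/\kappa$, there is a constant $C'$ such that for $n\geq 2$,
\begin{equation}\label{typical}
\bb P(e^{\kappa X_n}\geq n^{-C'})\geq3/4.
\end{equation}

Fix $q'\in(\kappa,1)$ with $q'-\kappa\leq\kappa/(2d+4)$. There are an even $k_0$ and $u>0$ such that $\bb P(w_{k_0}(0)\geq u)\geq e^{-q'u}$. Indeed, if not, then
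$$\bb P(w_k(x)\geq u)^2\leq\bb P(w_{2k}(0)\geq2u)\leq e^{-2q'u}$$
for all $k,x$ and $u>0$. For $\kappa<q''<q'$ this gives $\bb Ee^{q''X_k}=O(k^d)$, contrary to $\Lambda(q'')>0$.

For large $n$ put $j=\lceil(d+2)\ln n/(\kappa u)\rceil$, $B=ju$ and $L=jk_0$. Call a point $z\in\bb L\cap([0,2n]\times[-2n,2n]^d)$ marked if $w(z,z+(L,0))\geq B$. This event depends only on the box $z+(0,L]\times[-L,L]^d$, and its probability lies between $e^{-q'B}$ and $e^{-\kappa B}\leq n^{-d-2}$. So the event $\cal N$ that no point is marked has probability tending to $1$.

Fix an integer $m>2C'$. Given $1\leq k_1<\dots<k_m\leq n$ and points $(k_i,x_i)\in\bb L$ with $|x_i|\leq n$, put $z_i=(k_i+(i-1)L,x_i)$. Let $\Pi_{\g z}$ be the product of the total weights from $0$ to $z_1$, from $z_i+(L,0)$ to $z_{i+1}$ for $i<m$, and from $z_m+(L,0)$ to time $n+mL$. For fixed $(k_i)$, the sum of $\Pi_{\g z}$ over $(x_i)$ has the law of $e^{X_n}$.

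Let $\cal A_{\g z}$ be the event that all the $z_i$ are marked, and that no point whose box is disjoint from theirs is marked. On this event $e^{X_{n+mL}}\geq e^{mB}\Pi_{\g z}$, and there are at most $m(5L)^{d+1}$ marked points. So at most $(m(5L)^{d+1})^m$ of these events occur together. The second condition in $\cal A_{\g z}$ is implied by $\cal N$, and neither it nor $\Pi_{\g z}$ involves the boxes of the $z_i$. Using $\bb Ee^{\kappa X_{n+mL}}\leq1$, then $\sum y_i^\kappa\geq(\sum y_i)^\kappa$ and (\ref{typical}), we get
\begin{align*}
(m(5L)^{d+1})^m&\geq e^{\kappa mB}\sum_{\g z}\bb E\big(\Pi_{\g z}^\kappa\g 1_{\cal A_{\g z}}\big)
\geq e^{-(q'-\kappa)mB}\sum_{\g z}\bb E\big(\Pi_{\g z}^\kappa\g 1_{\cal N}\big)\\
&\geq e^{-(q'-\kappa)mB}\binom nm\frac{n^{-C'}}2.
\end{align*}
The right side is at least a constant times $n^{m/2-C'}$, while $L=O(\ln n)$. This is a contradiction.\fin

\section{Connections between boxes}

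For $\theta\in\bb R$ let
$$\phi(\theta)=\lim_{n\to\infty}\frac1n\bb E\ln\sum_xe^{\theta x_1+w_n(x)}.$$
By superadditivity this limit is also a supremum. The function $\phi$ is convex and even, $\phi(0)=0$, and $\theta-\mu_1(e_1)\leq\phi(\theta)\leq\theta$ for $\theta\geq0$.

We begin with a finite size criterion, in the spirit of \cite{Alex} and \cite{CV}. Fix integers $T,R\geq1$ and $B\in(0,\infty]$. Stop a path issued from $a$ at its first point $a'=a+(k,x)$ such that
$$k=T,\quad\textrm{or}\quad|x|=R,\quad\textrm{or}\quad w(a,a')\geq B.$$
Let $\tilde w(a,a')\leq w(a,a')$ be the logarithm of the total weight of the paths stopped at $a'$.

\begin{lem}\label{cut}
Let $q\in(0,1]$. Suppose that $\gamma\leq\phi(\theta)$, or that $\theta=0$ and $\gamma\leq\Lambda(q)/q$. Put $U(a,a')=\tilde w(a,a')+\theta x_1-\gamma k$, where $a'-a=(k,x)$. Then
\begin{equation}\label{cutineq}
\bb E\max_{a,a'}e^{qU(a,a')}\geq\frac1{2\cdot3^d}\,(3T)^{-(d+1)q},
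\end{equation}
where $a$ ranges over $\bb L\cap([0,T]\times[-R,R]^d)$ and $a'$ over $\bb L$.
\end{lem}

\textbf{Proof.} Let $\cal M$ be the left side. By continuity we may suppose that the inequality on $\gamma$ is strict. Then $\Sigma_n=\sum_xe^{w_n(x)+\theta x_1-\gamma n}$ satisfies $\bb E\Sigma_n^q\to\infty$.

Cut each path of length $n$ by applying the stopping rule repeatedly. This gives points $0=a_0,a_1,\dots,a_m$ and a last piece of duration less than $T$. Let $H(a)$ be the sum of $e^{w(a,a+(k,x))+\theta x_1-\gamma k}$ over $0\leq k<T$ and all $x$. Each $a_j$ has at most $(3T)^{d+1}$ possible successors, so
$$\Sigma_n^q\leq\sum_{m\geq0}(3T)^{(d+1)qm}\max_{a_1,\dots,a_m}H(a_m)^q\prod_{j=1}^me^{qU(a_{j-1},a_j)}.$$
Divide space-time into cells of duration $T$ and side $R$. The points $a_1,\dots,a_m$ can occupy at most $(2\cdot3^d)^m$ sequences of cells.

For a fixed sequence of cells, the expectation of the maximum of the product is at most the product of the expectations of the maxima. This is a simple case of the inequality of \cite{BK}, and we check it by induction on the number of factors. Let $P_k$ be the maximal product of all factors but the last, over the choices which end by time $k$. Let $P'_k$ be the maximum of the last factor, over the choices which start at time $k$ or later. Then $P$ is nondecreasing, $P'$ is nonincreasing, and $P'_k$ is independent of $(P_j)_{j\leq k}$. Hence, with $P_{-1}=0$,
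$$\bb E\max_kP_kP'_k\leq\bb E\sum_k(P_k-P_{k-1})P'_k\leq\bb EP_\infty\,\bb EP'_0.$$

Each cell is contained in a translate of $[0,T]\times[-R,R]^d$ by a point of $\bb L$. We conclude that $\bb E\Sigma_n^q$ is at most a constant independent of $n$ times $\sum_m(2\cdot3^d(3T)^{(d+1)q}\cal M)^m$. This series must therefore diverge.\fin

We now introduce a large integer parameter $\rho$. \emph{Until Section 6, all constants are independent of $\rho$ and of the scales involved. Every statement is made for $\rho$ sufficiently large and for scales $t\geq20$.} For a random variable $U$ we write $\N U=(\bb E(U^+)^\rho)^{1/\rho}$. Besides the triangle inequality we shall use
\begin{equation}\label{norm}
\begin{gathered}
\N{\max_{i\leq j}U_i}\leq j^{1/\rho}\max_{i\leq j}\N{U_i},\qquad\bb P(U>2\N U)\leq2^{-\rho},\\
\N U\leq q^{-1}\big(\rho+\ln^+\bb Ee^{qU}\big)\quad\textrm{ for } q>0.
\end{gathered}
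\end{equation}

To each integer $t$ we attach an energy $b_t$, a tilt $\theta_t>0$ and a width $r_t$, defined by
$$b_t=\rho\tau_t,\qquad t\phi(\theta_t)=b_t,\qquad r_t=b_t/\theta_t.$$
By (\ref{tauup}), $\theta_t$ is nonincreasing. So $r_t$ is nondecreasing, while $r_t/t=\phi(\theta_t)/\theta_t\leq1$ is nonincreasing. Also $1/r_t\leq1/t+\mu_1(e_1)/b_t$, so $r_t\geq10$. The inequality $\theta|x|-\mu_k(x)\leq k\phi(\theta)$ gives
\begin{equation}\label{conf}
\mu_k(x)\geq b_t\Big(\frac{|x|}{r_t}-\frac kt\Big).
\end{equation}
For $\nu\geq1$ let $Q_t^\nu=\bb L\cap([0,\nu t]\times[-\nu r_t,\nu r_t]^d)$, and let $Q_t=Q_t^1$. With $\ell=20d+4$, we measure the cost of connections at scale $t$ by
$$D_t=\max\{-w(a,a'):\ a\in Q_t,\ a'\in Q_t+(\ell t,0)\},\qquad G(t)=\N{D_t}<\infty.$$
This allows us to take union bounds over boxes instead of points.

\begin{lem}\label{boxes}
Let $\cal K\subset Q_t^\nu$ and $W=\max\{w(a,a'):a\in Q_t^\nu,\ a'-a\in\cal K\}$. For every nondecreasing $f\geq0$,
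\begin{equation}\label{box1}
\bb Ef(W)\leq C\nu^{2d+2}\max_{(k,x)\in\cal K}\bb Ef\big(w_{k+2\ell t}(x)+4G(t)\big).
\end{equation}
In particular, if $n\geq t$ and $q=1/(2A\tau_n)$, then
\begin{equation}\label{box2}
\bb Ee^{qW}\leq C\nu^{2d+2}\max_{(k,x)\in\cal K}\exp\Big(\frac kn+4qG(t)-\frac q2\mu_{k+2\ell t}(x)\Big).
\end{equation}
\end{lem}

\textbf{Proof.} Cover $Q_t^{2\nu}$ by $C\nu^{d+1}$ translates of $Q_t$ by vectors of $2\bb Z^{d+1}$. Consider two of them which contain points $a_0$ and $a_0'$ with $a_0'-a_0\in\cal K$. Let $W'$ be the maximum of $w$ from the first to the second, and put $o=a_0-(\ell t,0)$, $o'=a_0'+(\ell t,0)$. By (\ref{super}), $W'\leq w(o,o')+D+D'$, where $D$ and $D'$ are translates of $D_t$. The event $\{D,D'\leq2G(t)\}$ has probability at least $1/2$. This event and $W'$ are both increasing in the environment, so the Harris inequality \cite{Harris} gives $\bb Ef(W')\leq2\bb Ef(w(o,o')+4G(t))$. Summing over the pairs proves (\ref{box1}), and (\ref{box2}) follows from (\ref{E}).\fin

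\begin{lem}\label{propagate}
There is a constant $C_0\geq1$ with the following property. Suppose that $8\ell t\leq T\leq4^\rho t$, $G(t)\leq\rho b_T$ and $\ln T\leq b_T$. Then
$$G(T)\leq C_0(G(t)+b_T),$$
and the same bound holds for $\mu_T(0)$ if $T$ is even.
\end{lem}

\textbf{Proof.} Put $E=G(t)+b_T$ and $q=1/(2A\tau_T)$, so that $qE\geq\rho/(2A)$. We apply Lemma \ref{cut} twice, with this $q$, with $B=\infty$, with a duration at most $T$, and with $R\leq8^\rho r_t$. There is a constant $C_1$ such that the right side of (\ref{cutineq}) is at least $e^{-qC_1E}$, and such that (\ref{box2}), with $\nu=8^\rho$ and $n=T$, reads
\begin{equation}\label{box3}
\bb Ee^{qW}\leq\exp\Big(qC_1E-\frac q2\min_{(k,x)\in\cal K}\mu_{k+2\ell t}(x)\Big)
\end{equation}
whenever the times in $\cal K$ are at most $T$.

\emph{Vertical connections.} Let $k\in[T/2,T]$ be an integer. Take the duration $k-2\ell t$, $\theta=\gamma=0$ and $R=\lceil(4C_1+3)Er_T/b_T\rceil$. By (\ref{conf}) and (\ref{box3}), the increments with $|x|=R$ contribute at most $e^{-q(C_1+1)E}$ to the left side of (\ref{cutineq}). So the increments of full duration contribute at least $\frac12e^{-qC_1E}$. By (\ref{box3}), there is an $x$ with $\mu_k(x)\leq CE$, and by symmetry $\mu_{2k}(0)\leq2CE$. This proves the assertion on $\mu_T(0)$. By subadditivity it also gives
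\begin{equation}\label{vertical}
\mu_k(0)\leq CE\quad\textrm{ for all even }k\in[2T,(\ell+2)T].
\end{equation}

\emph{Horizontal connections.} Let $R\in[1,r_T/2]$ be an integer. Take the duration $T$, choose $\theta>0$ such that $T\phi(\theta)=(4C_1+2)E$, and let $\gamma=\phi(\theta)$. Since $\theta\geq\theta_T$, we have $\theta r_T\leq T\phi(\theta)$, hence $\theta R\leq(2C_1+1)E$. For increments of duration $T$ it follows that $U\leq w-(2C_1+1)E$, so they contribute at most $e^{-q(C_1+1)E}$. Therefore those with $|x|=R$ contribute at least $\frac12e^{-qC_1E}$, and for them $U\leq w+(2C_1+1)E$. By (\ref{box3}) there are $k\leq2T$ and $x$ with $|x|=R$ and $\mu_k(x)\leq CE$. Adding a reflected copy, we get $\mu_{2k}(\pm2Re_j)\leq2CE$ for every $j$.

Every integer in $[1,2r_T]$ is a sum of at most five integers in $[1,r_T/2]$. So any $x\in2\bb Z^d$ with $|x|\leq4r_T$ is reached by at most $5d$ such moves, in time at most $20dT$. Filling the remaining time with (\ref{vertical}), we obtain $\mu_k(x)\leq CE$ for all even $k\in[(\ell-2)T,(\ell+2)T]$. For these $k$ and $x$, (\ref{E}) and (\ref{norm}) give
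\begin{equation}\label{grid}
\N{-w_k(x)}\leq CE.
\end{equation}

\emph{Arbitrary endpoints.} Cover $Q_T$ by boxes $z+Q_t$ which meet it, and $Q_T+(\ell T,0)$ by boxes $z'+Q_t$ which meet it, with $z,z'\in2\bb Z^{d+1}$. At most $e^{C\rho}$ boxes are needed. For $a\in z+Q_t$ and $a'\in z'+Q_t$,
$$-w(a,a')\leq D-w\big(z+(\ell t,0),z'-(\ell t,0)\big)+D',$$
where $D,D'$ are translates of $D_t$ which depend only on $z,z'$. The middle term is of the type (\ref{grid}). The first inequality in (\ref{norm}) now gives $G(T)\leq CE$.\fin

The last lemma of this section shows that gains of order $\tau_t$ do occur between prescribed points.

\begin{lem}\label{gain}
There is a constant $C_2$ such that, if $\tau_t>1$ and $y\tau_t\geq C_2(G(t)+b_t+\ln t)$, then for some even $k\leq10yt$,
$$\bb P\big(w_k(0)\geq y\tau_t\big)\geq e^{-10y}.$$
\end{lem}

\textbf{Proof.} Note that $y\geq C_2\rho$ is large, that $\ln t\leq y\tau_t/C_2$, and that $\Lambda(1/\tau_t)=1/t$. Apply Lemma \ref{cut} with
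$$q=1/\tau_t,\quad\theta=0,\quad\gamma=\tau_t/t,\quad B=y\tau_t,\quad T=\lceil4y\rceil t,\quad R=\lceil20yr_t\rceil.$$
For $C_2$ large the right side of (\ref{cutineq}) is at least $e^{-y/4}$. Let $\Xi$ be the maximum of $(\beta\eta(z)-p)^+$ over the at most $(Cyt)^{d+1}$ sites $z$ involved. By Jensen's inequality, $\bb Ee^{2q\Xi}\leq(\bb Ee^{2\Xi})^q\leq e^{y/2}$. One step before a path is stopped we have $w<B$, and therefore $\tilde w\leq B+\Xi$.

Consider the pairs $a,a'=a+(k,x)$ of (\ref{cutineq}) with $k\leq T$ and $|x|\leq R$. Let $\cal G$ be the event that one of them has $w\geq B$. Let $\cal H$ be the event that one of them has $|x|=R$ and $w\geq-3B$. Since $\gamma T\geq4B$, outside $\cal G\cup\cal H$ every pair has $U\leq\Xi-3B$. By the Cauchy--Schwarz inequality,
$$e^{-y/4}\leq e^{-11y/4}+e^{5y/4}\,\bb P(\cal G\cup\cal H)^{1/2},$$
so $\bb P(\cal G\cup\cal H)\geq\frac14e^{-3y}$. On the other hand (\ref{conf}) and (\ref{box2}), with $n=t$ and $\nu=21y$, give
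$$\bb P(\cal H)\leq Cy^{2d+2}\exp\Big(8y-\frac{14\rho y}{4A}\Big)\leq e^{-4y}.$$
Hence $\bb P(\cal G)\geq e^{-4y}$. By (\ref{box1}) there are $k\leq T+2\ell t\leq5yt$ and $x$ such that $\bb P(w_k(x)\geq B/2)\geq e^{-5y}$. Adding a reflected copy gives $\bb P(w_{2k}(0)\geq B)\geq e^{-10y}$.\fin

\section{Insertion of a favourable slab}

Let $M=2C_0$. We first build the slab. It is essential that its gain can be collected through every site at which the law of the environment has been changed.

\begin{lem}\label{slab}
There is a constant $C_3$ with the following property. Suppose that $G(t)\leq Mb_t$, $\ln t+\rho\leq b_t$ and $\tau_{2^\rho t}\leq M\tau_t$. Then there are an even $L\in[8\ell t,C_3\rho t]$, a nonempty set $\cal T\subset\bb L\cap((0,L]\times[-L,L]^d)$, and an event $\cal E$ depending only on the environment in $\cal T$, such that $\bb P(\cal E)\geq e^{-C_3\rho}$ and, with conditional probability at least $0.9$ given $\cal E$,
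\begin{equation}\label{plug}
w(0,z)+w(z,(L,0))\geq(4d+7)\,b_t\quad\textrm{ for all }z\in\cal T.
\end{equation}
\end{lem}

\textbf{Proof.} Write $b=b_t$. Take $y=C\rho$, with $C\geq2M^2+2$ large enough for Lemma \ref{gain}. Put $T=\lceil10y\rceil t$ and $u=\ell T$. Then $b_T\leq Mb$, and Lemma \ref{propagate} gives $G(T)\leq M^2b$. Join the point $(k,0)\in Q_T$ of Lemma \ref{gain} to $(u,0)$, at a cost which is at most $2M^2b$ with probability at least $1/2$. This gives
$$\bb P(w_u(0)\geq2b)\geq\tfrac12e^{-10y}.$$

Next we localize this event. Let $R=\lceil\alpha r_T\rceil$, where $\alpha$ is a constant. Let $W$ be as in Lemma \ref{boxes}, with $\nu=2^\rho$ and $\cal K=\{(k,x)\in\bb L:0\leq k\leq u,\ |x|=R\}$. The paths from $0$ to $(u,0)$ which reach $\{|x|=R\}$ have total weight at most $(3u)^{d+1}e^{2W}$. Since $\ln(3u)\leq b$, this is at most $1$ unless $W\geq-(d+1)b$. By (\ref{box2}) with $n=T$ and (\ref{conf}) at scale $T$,
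$$\bb P\big(W\geq-(d+1)b\big)\leq\exp\big(C\rho-\alpha\rho/(4A)\big),$$
with $C$ independent of $\alpha$. Fix $\alpha$ so that this is at most $\frac14e^{-10y}$. Put $\cal T_0=\bb L\cap((0,u]\times[-R,R]^d)$. Let $\cal E_0$ be the event that the paths from $0$ to $(u,0)$ inside $\cal T_0$ have total weight at least $e^b$. It is increasing, it depends only on $\cal T_0$, and $\bb P(\cal E_0)\geq\frac14e^{-10y}$.

There is a constant integer $j\geq\alpha$ such that
\begin{equation}\label{wide}
\big\|\max_{z\in\cal T_0}-w((-ju,0),z)\big\|\leq Cb,\qquad\big\|\max_{z\in\cal T_0}-w(z,(ju,0))\big\|\leq Cb.
\end{equation}
To see this, cover $\cal T_0$ by a bounded number of boxes $z'+Q_T$ with $z'\in2\bb Z^{d+1}$. All the points of such a box are joined to $z'\pm(u,0)$ at a cost bounded by translates of $D_T$. Split the vector from $(-ju,0)$ to $z'-(u,0)$, or from $z'+(u,0)$ to $(ju,0)$, into $j$ nearly equal vectors $(k,x)\in2\bb Z^{d+1}$. For $j$ large they satisfy $|k-u|\leq T$ and $|x|\leq r_T$, so that $\N{-w_k(x)}\leq G(T)$. This proves (\ref{wide}).

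For a constant $m$ to be chosen, let $L=(m+2j)u$. Let $\cal T$ be the union of the sets $\cal T_0+(hu,0)$ for $j\leq h<j+m$, and let $\cal E$ be the intersection of the corresponding $m$ translates of $\cal E_0$. Consider the event that the $2m$ corresponding translates of the maxima in (\ref{wide}) are at most $2Cb$, and that $w((hu,0),((h+1)u,0))\geq-2M^2b$ for the $2j$ other values of $h$ in $[0,m+2j)$. By (\ref{norm}) it has probability at least $0.9$. It is increasing, so by the Harris inequality the same holds conditionally on $\cal E$.

Suppose that both events occur, and let $z\in\cal T_0+(hu,0)$. Go from $0$ to $((h-j)u,0)$ through the points $(iu,0)$, then to $z$, then to $((h+j)u,0)$, and then to $(L,0)$ through the points $(iu,0)$. This route uses at least $m-2j$ of the translates of $\cal E_0$. So the left side of (\ref{plug}) is at least $(m-C)b$, with $C$ independent of $m$. It remains to choose $m$ large.\fin

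Fix an integer $N\geq 2$ such that $(N-1)\ln2\geq C_3+1$. We call a scale $t$ \emph{good} if
$$G(t)\leq Mb_t\quad\textrm{ and }\quad\ln t+(N+2)\rho\leq b_t.$$
Given a good $t$, put $t_i=2^{i\rho}t$. By induction on $i\leq N$, Lemma \ref{propagate} shows that
\begin{equation}\label{slow}
\textrm{if }\tau_{t_j}\leq M^j\tau_t\textrm{ for all }j\leq i,\textrm{ then }G(t_i)\leq M^{i+1}b_t.
\end{equation}

\begin{lem}\label{key}
If $t$ is good, then $\tau_{t_i}>M^i\tau_t$ for some $i\in\{1,\dots,N\}$.
\end{lem}

\textbf{Proof.} Suppose the contrary. Write $b=b_t$, and take $L,\cal T,\cal E$ from Lemma \ref{slab}. We shall use that $\tau_{t_N}\leq M^Nb/\rho$ is small compared with $b$.

\emph{Step 1: choice of a length.} Let $K_0=2^{(N-1)\rho}$. By (\ref{slow}) and Lemma \ref{propagate}, applied from the scale $t_{N-1}$, we have $0\leq\mu_{KL}(0)\leq M^{N+1}b$ for $K_0\leq K\leq2K_0$. So there is $K\in[K_0,2K_0)$ such that, with $T=KL$ and $\mu=\mu_T(0)$,
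$$\mu_{T+L}(0)\leq\mu+b.$$
By (\ref{E}) with $n=t_N$, the variances of $w_T(0)$ and $w_{T+L}(0)$ are at most $Cb^2/\rho$. Hence, with probability tending to $1$ as $\rho\to\infty$,
\begin{equation}\label{ceiling}
w_{T+L}(0)\leq-\mu+2b.
\end{equation}

\emph{Step 2: a sampled path.} Let $o=(T,0)$. Given the environment $\eta$, let $\g Q$ be the probability measure on the paths from $0$ to $o$ which is proportional to their weight. Draw $S$ from $\g Q$, and put
$$a_k=(k,S_k),\qquad h_k=w(0,a_k),\qquad\delta=(2d+3)b.$$
Note that $e^{-\delta}\leq T^{-2d-3}$. With probability at least $0.99$ the following hold.
\begin{itemize}
\item[(a)] $w(0,o)\geq-\mu-b$, and $w(0,z)\leq b$, $w(z,o)\leq b$ for all $z$ of time in $[0,T]$.
\item[(b)] $w(a_k,a_l)\geq h_l-h_k-\delta$ for all $0\leq k\leq l\leq T$.
\item[(c)] For every $k$, and every translate $\cal T'$ of $\cal T$ which $S$ avoids, the paths which visit $a_k$ and avoid $\cal T'$ have $\g Q$-measure at least $e^{-\delta}$.
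\end{itemize}
Indeed, (a) follows from Step 1 and (\ref{maximal}). For (b), $\exp(h_k+w(a_k,a_l)-h_l)$ is the conditional $\g Q$-probability of the observed value of $S_k$ given $S_l$. So for fixed $k,l$ the inequality fails with probability at most $(2T+1)^de^{-\delta}$. The same bound holds in (c) for fixed $k$ and $\cal T'$, and only $O(T^{d+1})$ translates can meet a path. A union bound concludes.

\emph{Step 3: at most times, few scales are rough.} Assume (a)--(c). For an interval $I$, define
$$F(I)=\max\,\big(h_k+w(a_k,z)\big),\qquad F'(I)=\max\,\big(w(z,a_k)-h_k\big),$$
where $k$ and the time of $z$ both range over $LI\cap[0,T]$, and $LI$ is $I$ dilated by $L$. Both functions increase with $I$. By (\ref{super}), (a) and (b),
\begin{gather*}
h_k\leq h_k+\max_zw(a_k,z)\leq b,\\
-h_k\leq\max_zw(z,a_k)-h_k\leq b-w(a_k,o)-h_k\leq\mu+2b+\delta.
\end{gather*}
Therefore $|F|,|F'|\leq\Gamma b$ on intervals $I$ containing a point of $\{0,\dots,K\}$, where $\Gamma=M^{N+1}+2d+5$. For $i\in\{0,\dots,K\}$ and $s\in\{1,2,4,\dots\}$ with $s\leq K$, put
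\begin{align*}
u_i(s)&=F([i,i+s])+F'([i-s,i]),\\
\bar u_i(s)&=F([i-4s,i+4s])+F'([i-4s,i+4s])\geq u_i(s).
\end{align*}
Shifting the index $i$ by $\pm4s$ shows that $\sum_i\bar u_i(s)\leq\sum_iu_i(8s)+16s\Gamma b$. The sum over $s$ then telescopes:
$$\sum_i\sum_s\big(\bar u_i(s)-u_i(s)\big)\leq44(K+1)\Gamma b.$$
Say that $s$ is \emph{rough at} $i$ if $\bar u_i(s)-u_i(s)\geq b$. For at least nine tenths of the indices $i$,
\begin{itemize}
\item[(d)] at most $n_0=\lceil440\Gamma\rceil$ scales are rough at $i$.
\end{itemize}
The number $n_0$ does not depend on $\rho$.

\emph{Step 4: insertion.} Let $\zeta$ be an environment on the times $(0,L]$, independent of $(\eta,S)$. Let $\zeta^*$ be obtained from $\zeta$ by resampling the variables in $\cal T$ according to their conditional law given $\cal E$. For $0\leq i\leq K$, define an environment $\eta^{(i)}$ on the times $(0,T+L]$ as follows. It equals $\eta$ up to time $iL$. On the times $(iL,(i+1)L]$, which we call slab $i$, it is $\zeta$ translated by $a_{iL}$. After that it is the rest of $\eta$, delayed by $L$. Define $\eta^{(i)*}$ in the same way with $\zeta^*$.

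Conditioning on $(\eta,S)$, we see that $\eta^{(i)}$ has law $\bb P$, and that the law of $\eta^{(i)*}$ is at most $e^{C_3\rho}\,\bb P$. Call the outcome $(\eta,S,\zeta,\zeta^*)$ \emph{successful at} $i$ if (a)--(d) hold, $\zeta^*$ satisfies (\ref{plug}), and $\eta^{(i)}$ satisfies (\ref{ceiling}). The sum over $i$ of the probabilities of success is at least $K/2$.

For an environment $\omega$ on the times $(0,T+L]$, let $J(\omega)$ be the set of $i$ such that $\omega=\eta^{(i)*}$ for some outcome which is successful at $i$. The set $\{i\in J\}$ is the image of a Borel set under a Borel map, so it is measurable after completion. We have shown that
\begin{equation}\label{many}
\bb E|J|\geq\tfrac12Ke^{-C_3\rho}\geq\tfrac12e^\rho.
\end{equation}

\emph{Step 5: the set $J$ is always small.} Fix $\omega$. For each $i\in J(\omega)$ choose a successful outcome which produces $\omega$. Denote its path by $S^i$, and by $w^i$ the function $w$ in its original environment, which is $\omega$ with slab $i$ deleted. From now on $u_i$ and $\bar u_i$ are computed in this outcome, and $\cal R_i$ is the set of scales rough at $i$. Let $\cal T_i=\cal T+(iL,S^i_{iL})$.

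Let $i,j\in J(\omega)$ with $|i-j|\geq2$, and let $s$ be the power of two such that $s<|i-j|\leq2s$. We claim that
\begin{equation}\label{claim}
s\in\cal R_i\cup\cal R_j.
\end{equation}

Outside $\cal T_j$, the environment $\omega$ agrees with one which satisfies (\ref{ceiling}). So in $\omega$, the paths from $0$ to $(T+L,0)$ which avoid $\cal T_j$ have total weight at most $e^{-\mu+2b}$. Let $\cal T'$ be the position of $\cal T_j$ after deletion of slab $i$. Suppose that $S^i$ avoids $\cal T'$. Take the paths provided by (c) for $k=iL$, and insert in them all crossings of slab $i$ from $(iL,S^i_{iL})$ to $((i+1)L,S^i_{iL})$. We obtain paths in $\omega$ which avoid $\cal T_j$. By (a), (c) and (\ref{plug}) their total weight is at least
$$\exp\big(-\mu-b-\delta+(4d+7)b\big)>e^{-\mu+2b},$$
which is impossible. Hence $S^i$ visits a point $z\in\cal T'$.

In the outcome of $j$, let $a=(jL,S^j_{jL})$, and let $z_-$ and $z_+$ be the points at which $F'([j-s,j])$ and $F([j,j+s])$ are attained. By (\ref{super}) and (b),
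$$w^j(z_-,a)+w^j(a,z_+)\geq u_j(s)-2\delta.$$
Seen in $\omega$, these two pieces end and start at the two ends of the axis of slab $j$. By (\ref{plug}) they can be joined through any point of $\cal T_j$ with a gain of $(4d+7)b$. All this uses only the times in $((j-s)L,(j+1+s)L]$. As $|i-j|\geq s+1$, these are disjoint from slab $i$, and we may delete that slab. Calling again $z_\pm$ the displaced points, we get
$$w^i(z_-,z)+w^i(z,z_+)\geq u_j(s)-2\delta+(4d+7)b=u_j(s)+b.$$
The point $z$ lies on $S^i$, and the times of $z_-,z,z_+$ lie in $[(i-4s)L,(i+4s)L]\cap[0,T]$. So the left side is at most $\bar u_i(s)$. By symmetry,
$$\bar u_i(s)\geq u_j(s)+b\quad\textrm{ and }\quad\bar u_j(s)\geq u_i(s)+b.$$
Adding these two inequalities proves (\ref{claim}).

Now group the elements of $J(\omega)$ according to the set $\cal R_i$. There are at most $(N\rho+1)^{n_0}$ groups. By (\ref{claim}), the distances within a group lie in at most $n_0+1$ dyadic intervals $(s,2s]$, counting $(1/2,1]$. A set of integers whose distances lie in $m$ such intervals has at most $2^m$ elements: if $(s,2s]$ is the largest interval, split the set into two parts of diameter at most $s$ and use induction. Therefore
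$$|J(\omega)|\leq2^{n_0+1}(N\rho+1)^{n_0}.$$
For $\rho$ large this contradicts (\ref{many}).\fin

\section{Growth and concentration: proof of Theorems \ref{growth} and \ref{sharp}}

By Lemma \ref{diverge} we can fix $t_*\geq20$ with $\tau_{t_*}\geq N+3$. Whatever the value of $\rho$, we have $r_{t_*}\leq t_*$. So $D_{t_*}$ is bounded by a variable $\bar D$ which does not depend on $\rho$ and satisfies $\bb Ee^{\bar D}<\infty$. By (\ref{norm}), $G(t_*)\leq\rho+\ln^+\bb Ee^{\bar D}$. Hence $t_*$ is good for $\rho$ large. \emph{We now fix $\rho$, large enough for this and for all the preceding lemmas. From here on, constants may depend on $\rho$.}

Let $t$ be good, and let $i\leq N$ be the first index given by Lemma \ref{key}. By (\ref{slow}) and Lemma \ref{propagate},
$$G(t_i)\leq C_0(M^ib_t+b_{t_i})\leq Mb_{t_i}.$$
Moreover $\ln t_i+(N+2)\rho\leq b_t+N\rho\leq2b_t\leq b_{t_i}$. So $t_i$ is good. Starting from $t_*$, we obtain an infinite sequence of good scales. From each to the next, the scale is multiplied by at most $2^{N\rho}$, and $\tau$ is multiplied by at least $2$. With $\chi=1/(N\rho)$, this and (\ref{tauup}) give
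\begin{equation}\label{taugrowth}
c\,(n/m)^\chi\leq\tau_n/\tau_m\leq A\,(n/m)^{1/2}\quad\textrm{ for all }n\geq m\geq1.
\end{equation}
By (\ref{slow}), every scale $t=2^{j\rho}t_*$ satisfies $G(t)\leq M^Nb_t$, and it also satisfies $\ln(4^\rho t)\leq b_t$. The intervals $[8\ell t,4^\rho t]$ cover all large integers. So Lemma \ref{propagate} shows that for all large $n$,
\begin{equation}\label{allscales}
G(n)+b_n+\ln n\leq C\tau_n,\qquad\mu_n(0)\leq C\tau_n\ \textrm{ if $n$ is even}.
\end{equation}

We prove Theorem \ref{sharp} first with $\tau$ in place of $\sigma$. Let $U_n=\ln Y_n-np$. Then $U_n\leq X_n$, and $U_n$ is at least $w_n(0)$ or $w_n(e_1)$, according to the parity of $n$. Since $\mu_n(e_1)\leq\mu_{n-1}(0)+\mu_1(e_1)$, we deduce from (\ref{allscales}) that for all $n\geq1$,
\begin{equation}\label{bias2}
-C\tau_n\leq\bb EU_n\leq0.
\end{equation}
With (\ref{basic}) this gives $\psi(1/\tau_n)\leq C$ for the partition function $Y_n$. By Theorem \ref{convex}, $\psi(\pm1/(A\tau_n))\leq C$. Therefore
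\begin{equation}\label{tight2}
\bb P(|U_n|>x\tau_n)\leq Ce^{-cx}\quad\textrm{ for all }x>0.
\end{equation}

Now fix $\alpha>0$. We claim that, with constants depending on $\alpha$,
\begin{equation}\label{two2}
e^{-Cn/m}\leq\bb P\Big(U_n>\alpha\frac nm\tau_m\Big)\leq e^{-cn/m}\quad\textrm{ for }m_0\leq m\leq n.
\end{equation}
Let $\nu$ be a large integer. By (\ref{basic}) at the scale $\nu m$ and by (\ref{taugrowth}), the probability is at most
$$\exp\Big(\frac nm\Big(\frac1\nu-\frac\alpha{A\sqrt\nu}\Big)\Big),$$
which proves the upper bound.

For the lower bound take $t=\lfloor m/\nu\rfloor$ and $y=n/(10t)\geq\nu n/(10m)$. By (\ref{allscales}), Lemma \ref{gain} applies if $\nu$ and then $m_0$ are large. It gives an even $k\leq n$ such that, with probability at least $e^{-n/t}\geq e^{-2\nu n/m}$,
$$w_k(0)\geq y\tau_t\geq\frac{\sqrt\nu}{15A}\,\frac nm\,\tau_m.$$
By (\ref{tight2}), the logarithm of the total weight of the paths from $(k,0)$ to $\{n\}\times\{|x|\leq1\}$ is at least $-C\tau_n\geq-C(n/m)\tau_m$ with probability at least $1/2$. Here $C$ does not depend on $\nu$. The two events are independent, and for $\nu$ large they imply $U_n>\alpha(n/m)\tau_m$. This proves (\ref{two2}).

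Finally take $f_n=1$. Inequality (\ref{tight2}) gives $\sigma_n\leq C\tau_n$. Inequality (\ref{two2}) with $\alpha=1$ and $m=n$, together with $\bb EU_n\leq0$, gives $\sigma_n\geq c\tau_n$ for large $n$. As $\sigma_n>0$ for every $n$, we conclude that
$$c\tau_n\leq\sigma_n\leq C\tau_n\quad\textrm{ for all }n\geq1.$$
Theorem \ref{growth} now follows from (\ref{taugrowth}), and Theorem \ref{sharp} from (\ref{bias2}), (\ref{tight2}) and (\ref{two2}).\fin

\end{document}
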